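# The price of monotonicity in causal inference with high-dimensional discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many treatment effect estimators are monotone: raising a treated outcome, or lowering a control outcome, never lowers the estimate. We determine what this property costs when a binary outcome is adjusted for a covariate with $d$ categories, using $n$ observations with propensity scores in $[\epsilon,1-\epsilon]$ and $\epsilon$ bounded away from $1/2$. Among all estimators, linear or not, that one such change can lower by at most $B/(n\epsilon)$, the minimax mean squared error for the average treatment effect is of order
$$
\min\Big\{1,\ \frac1{n\epsilon}+\frac{d^2}{n^2\epsilon^2\log^2(e+\min\{B,d\})}\Big\}.
$$
Thus no monotone estimator improves on the rate of the plug-in estimator. For fixed $\epsilon$ and $n\ll d\ll n\log n$, the effect is consistently estimable, yet no monotone estimator has smaller limiting worst-case risk than one that ignores the covariate. For fixed $\epsilon$, we also find the monotone minimax rate under approximate effect homogeneity. Finally, we study the variance-weighted effect when the covariate probabilities are known up to relative error $\xi\le1/2$. For fixed $\epsilon$ and the worst reference distribution, we obtain the minimax rate both with and without monotonicity. The two rates can differ by a power of $n$.

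## 1 Introduction

Adjusting for confounding usually means comparing weighted averages of treated and control outcomes. In stratification, matching, inverse probability weighting and many balancing methods (Zubizarreta, 2015), the weights are nonnegative. Negative weights are commonly read as a sign of extrapolation (Robins et al., 2007; Chattopadhyay and Zubizarreta, 2023), and Arbour et al. (2026) propose penalizing them directly. They also allow a better outcome for a treated patient to count against the treatment. We ask how much accuracy is lost by ruling this out.

Zeng, Balakrishnan, Han and Kennedy (2024), henceforth ZBHK, provide a model in which the question can be posed without any regression assumptions. The confounder takes $d$ values, and $d$ may exceed $n$. They showed that the usual estimators of the average treatment effect (ATE) have mean squared error $O(d^2/n^2+1/n)$, and proved a lower bound of order $d^2/(n\log n)^2+1/n$. Tan and Syrgkanis (2026, Section 6.2) report a polynomial approximation estimator that attains this lower bound under fixed overlap.

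ZBHK gave two further upper bounds. The first is $\sigma^2+d/n^2+1/n$, when conditional effects lie within $\sigma$ of the ATE. The second is $\xi^2+d/n^2+1/n$, for the variance-weighted effect when covariate probabilities are known up to relative error $\xi$. They did not give lower bounds for the terms in $\sigma$ or $\xi$.

Our tools come partly from the literature on nonsmooth functionals, where lower bounds are proved by matching moments (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016). That method makes two samples indistinguishable, so its conclusions apply to all estimators at once. To isolate monotone estimators, we make the samples *ordered* instead. The sample from the population with the smaller effect looks at least as favorable to treatment, unit by unit. We also count the outcomes on which the samples differ, as is done in lower bounds for robust inference (Acharya et al., 2021).

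We make four contributions.

1. We find the minimax rate for the ATE as a function of the allowed violation of monotonicity, uniformly in $n$, $d$ and $\epsilon\le\epsilon_0<1/2$ (Theorems 1 and 2). For fixed $\epsilon$, the unrestricted endpoint is the known result above. At the monotone endpoint the logarithmic gain disappears.
2. For fixed $\epsilon$, we compute the exact limit of the monotone minimax risk as $d/n\to\infty$. It is attained without using the covariate (Theorem 3).
3. For fixed $\epsilon$ and $n\le d\le n^2$, we show that the other two upper bounds of ZBHK are exactly the monotone minimax rates, for $\sigma\le1$ and $\xi\le1/2$. We also give these rates for all other $d$ (Theorems 4 and 5).
4. For fixed $\epsilon$, we find the unrestricted minimax rate for the variance-weighted effect, for all $n$, $d$ and $\xi\le1/2$ (Theorem 6). It can be polynomially smaller than the bound of ZBHK. Theorems 5 and 6 take the worst case over the reference distribution.

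Section 2 gives the setup, and Sections 3–5 treat the three estimation problems. Proofs are in the appendix.

## 2 Setup and Notation

### 2.1 Data Generating Process

We observe an i.i.d. sample $D=(X_i,A_i,Y_i)_{i\le n}$ with $X\in\{1,\dots,d\}$ and $A,Y\in\{0,1\}$. Write
$$
p_k=P(X=k),\qquad \pi_k=P(A=1\mid X=k),\qquad \mu_{ak}=P(Y=1\mid X=k,A=a),
$$
and $\tau_k=\mu_{1k}-\mu_{0k}$. The model $\mathcal D(\epsilon)$ requires only that $\epsilon\le\pi_k\le1-\epsilon$, where $0<\epsilon<1/2$. Some $p_k$ may vanish. Under consistency and no unmeasured confounding, the ATE equals
$$
\psi=\sum_kp_k\tau_k .
$$

Let $N_{ak}$ count the units with $X=k$ and $A=a$, and let $\hat\mu_{ak}$ be their mean outcome, with $0/0=0$. Put $N_k=N_{0k}+N_{1k}$, $\hat p_k=N_k/n$ and $\hat\tau_k=\hat\mu_{1k}-\hat\mu_{0k}$. The plug-in estimator is $\sum_k\hat p_k\hat\tau_k$.

### 2.2 Monotonicity and Other Notation

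Write $D\succeq D'$ if the two samples have the same covariates and treatments, $Y_i\ge Y_i'$ for treated units, and $Y_i\le Y_i'$ for controls. Let $|D-D'|$ be the number of outcomes on which they differ. An estimator $F$ is **$B$-monotone** if
$$
F(D)\ge F(D')-\frac{B}{n\epsilon}|D-D'|\qquad\text{whenever }D\succeq D'. \tag{1}
$$
The value $B=\infty$ imposes no restriction. When $B=0$ we call $F$ **monotone**. This is the analogue for estimators of an effect increasing test statistic (Rosenbaum, 2002).

For an estimator $\sum_i(2A_i-1)w_iY_i$ whose weights depend on all the covariates and treatments, (1) says that $w_i\ge-B/(n\epsilon)$. The unit $1/(n\epsilon)$ is the largest weight that inverse weighting by the true propensity score can assign. The plug-in estimator is monotone.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\lesssim,\asymp$ for comparisons up to constants. We use $T_r$ for the Chebyshev polynomial of degree $r$, and set $\mathrm{Poi}(j;x)=e^{-x}x^j/j!$.

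## 3 Average Treatment Effects

Define
$$
R_B=\inf_{F\ B\text{-monotone}}\ \sup_{P\in\mathcal D(\epsilon)}E_P(F-\psi)^2,\qquad L=\log\{e+(B\wedge d)\}.
$$

### 3.1 Upper Bound

We describe our estimators for a sample of size $N\sim\mathrm{Poi}(m)$, where $m=n/2$. To use one on $D$, apply it to the first $N$ observations and clip the result to $[-1,1]$. Return zero if $N>n$, and average over $N$. These steps preserve (1). By Jensen's inequality, they add at most $P(N>n)\le(e/4)^{n/2}$ to the risk.

Let
$$
K=\lfloor\log_{64}\{1\vee(B\wedge d)\}\rfloor,\qquad U=\frac{K+1}{\epsilon},\qquad h(j)=(-1)^j\binom{K+2}{j+2}\Big/\binom{K+2}{2}.
$$
Set $\tilde\psi=\tilde\psi_1-\tilde\psi_0$, where
$$
\tilde\psi_a=\frac1m\sum_k\big\{N_k-(N_{1-a,k}\wedge U)\,h(N_{ak})\big\}\hat\mu_{ak}. \tag{2}
$$
For $K=0$ this is the plug-in estimator. For larger $K$, categories with few units in arm $a$ are used to compensate for categories with none. Alternating corrections of this kind originate in the unseen species problem (Good and Toulmin, 1956; Orlitsky et al., 2016).

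**Theorem 1.** *For all $n,d\ge1$, $\epsilon\in(0,1/2)$ and $B\in[0,\infty]$, the estimator $\tilde\psi$ is $B$-monotone and*
$$
\sup_{P\in\mathcal D(\epsilon)}E_P(\tilde\psi-\psi)^2\le C\Big\{\frac1{n\epsilon}+\Big(\frac d{n\epsilon L}\Big)^2\Big\},
$$
*where $C$ is an absolute constant.*

### 3.2 Minimax Lower Bound

**Theorem 2.** *Fix $\epsilon_0\in(0,1/2)$. For all $n,d\ge1$, $\epsilon\le\epsilon_0$ and $B\in[0,\infty]$,*
$$
R_B\ge c(\epsilon_0)\min\Big\{1,\ \frac1{n\epsilon}+\Big(\frac d{n\epsilon L}\Big)^2\Big\}.
$$
*The bound holds even if $\mu_{0k}=0$ for all $k$ and the $\mu_{1k}$ take at most two values.*

Theorems 1 and 2 have three consequences.

- The plug-in bound $d^2/(n\epsilon)^2+1/(n\epsilon)$ of ZBHK, truncated at one, is optimal among monotone estimators. This includes its dependence on small $\epsilon$.
- For fixed $\epsilon$ and $\sqrt n\log n\le d\le n$, attaining the unrestricted minimax rate requires $B\ge n^c$ for some $c>0$. On some sample, a single outcome must move the estimate in the wrong direction by $n^c$ times the largest inverse probability weight.
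- ZBHK suggest exploiting a small number of unknown groups with common outcome means. Without further assumptions, two such groups already give the rate of the full model.

The proof starts from two populations that have different effects but the same distribution of $(A,Y)$. Only categories observed more than once can tell them apart. We cancel all but an exponentially small part of this evidence by matching moments of the category sizes. We then add a small population of *decoy* categories, whose outcomes are as favorable as possible under the smaller effect and as unfavorable as possible under the larger one. The decoys barely change the ATE, but they outweigh the remaining evidence for every pattern of treatments.

The same construction gives a sharp constant.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$, and let $d$ and $B$ depend on $n$. If $n\to\infty$ and $d/(nL)\to\infty$, then*
$$
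R_B\longrightarrow\Big(\frac{1-2\epsilon}{2-2\epsilon}\Big)^2 .
$$
*The limit is attained by the monotone estimator*
$$
F^\circ=\frac1{n(1-\epsilon)}\sum_i(2A_i-1)(Y_i-\tfrac12),
$$
*which does not use the covariate.*

Hence, for $n\ll d\ll n\log n$, observing the confounder does not reduce the limiting worst-case risk of monotone estimators at all, although $R_\infty\to0$. As $\epsilon\to0$, the limit tends to $1/4$, the squared half-width of the bounds of Manski (1990).

## 4 Role of Effect Homogeneity

Let $\mathcal H_\sigma$ consist of the distributions in $\mathcal D(\epsilon)$ with $\max_k|\tau_k-\psi|\le\sigma$. Let $\mathcal S$ be the set of categories in which both arms are observed. ZBHK proposed the monotone estimator
$$
\hat\tau=\sum_{k\in\mathcal S}\hat p_k\hat\tau_k\Big/\sum_{k\in\mathcal S}\hat p_k .
$$

**Theorem 4.** *Fix $\epsilon\in(0,1/2)$. Uniformly in $n,d\ge1$ and $\sigma\in[0,1]$,*
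$$
\inf_{F\text{ monotone}}\ \sup_{P\in\mathcal H_\sigma}E_P(F-\psi)^2\asymp\frac1n+\Big(1\wedge\frac d{n^2}\Big)+\sigma^2\Big(1\wedge\frac{d^2}{n^2}\Big),
$$
*and $\hat\tau$ attains this rate.*

Thus $\hat\tau$ is rate-optimal among monotone estimators for all these $\sigma$ simultaneously. The case $\sigma=0$ is due to ZBHK.

## 5 Prior Knowledge of the Covariate Distribution

Put $\omega_k=\pi_k(1-\pi_k)$. The variance-weighted effect is
$$
\theta=\theta_1/\theta_0,\qquad \theta_1=\sum_kp_k\omega_k\tau_k,\qquad\theta_0=\sum_kp_k\omega_k .
$$
Given a known probability vector $q$, let $\mathcal Q(q,\xi)$ consist of the distributions in $\mathcal D(\epsilon)$ with $|p_k-q_k|\le\xi q_k$ for all $k$. Define
$$
V=\sup_q\ \inf_F\ \sup_{P\in\mathcal Q(q,\xi)}E_P(F-\theta)^2 .
$$
Define $V_0$ in the same way, with $F$ restricted to be monotone.

### 5.1 Monotone Estimators

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$. Uniformly in $n,d\ge1$ and $\xi\in[0,1/2]$,*
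$$
V_0\asymp\frac1n+\Big(1\wedge\frac d{n^2}\Big)+\xi^2\Big(1\wedge\frac{d^2}{n^2}\Big).
$$

For $n\le d\le n^2$, this is the rate that ZBHK proved for their second-order estimator. We attain it by reweighting an estimator of Mantel–Haenszel type (Greenland and Robins, 1985).

### 5.2 Unrestricted Estimators

Let $\zeta=\xi/(1+\sqrt{1-\xi^2})$. For integers $r\ge0$, with $0^0=1$, put
$$
\delta_r=\min\Big\{\zeta^r,\ \frac{r+1}{n}\,d^{\frac{r+1}{r+2}}\,\zeta^{\frac{r^2}{r+2}}\Big\}.
$$

**Theorem 6.** *Fix $\epsilon\in(0,1/2)$. Uniformly in $n,d\ge1$ and $\xi\in[0,1/2]$,*
$$
V\asymp\frac1n+\max_{r\ge0}\delta_r^2 .
$$

The term $\delta_r$ measures the confounding that can be hidden when groups of $r+2$ units from one category are too rare to reveal it. For $d=n$, Theorems 5 and 6 give the following rates.

| Relative error | Monotone risk $V_0$ | Unrestricted risk $V$ |
|---|---|---|
| $\xi\le n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |
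| $\xi=n^{-1/8}$ | $n^{-1/4}$ | $n^{-3/4}$ |
| fixed $\xi\in(0,1/2]$ | $1$ | $(\log n)\exp\{-4\sqrt{\log(1/\zeta)\log n}\}$ |

In the second row, the orders $r=1$ and $r=2$ determine the rate. In the third, $r$ is of order $\sqrt{\log n}$.

The estimator replaces $1/p_k$ by a polynomial. This follows the principle of the higher-order estimators of Robins et al. (2008) and of the polynomial weights of Lee and Weidner (2021). We obtain the exact rate by using Chebyshev polynomials whose degree varies with $q_k$.

## 6 Discussion

In this model, negative weights are needed for optimal rates even though positivity holds and no outcome model is assumed. An analyst who excludes them should regard $d=o(n\epsilon)$ as the limit of uniformly consistent ATE estimation. Extending that range by a large factor $t$ requires violations of monotonicity that are exponentially large in $t$.

Several questions remain. We have not tracked $\epsilon$ in Theorems 4–6 or treated intermediate values of $B$ there. Theorems 5 and 6 concern the worst reference distribution, and a particular $q$ may allow a faster rate.

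## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Acharya, J., Sun, Z. and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. arXiv:2104.10740.

Arbour, D., Parikh, H., Niknam, B., Stuart, E., Rudolph, K. and Feller, A. (2026). Regularizing extrapolation in causal inference. *AISTATS*. arXiv:2509.17180.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika*, 110.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43.

Greenland, S. and Robins, J. M. (1985). Estimation of a common effect parameter from sparse follow-up data. *Biometrics*, 41.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61.

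Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*, 80.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*, 113.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*, 22.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd edition. Springer.

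Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 110.

# Appendix

## A Proof of Main Results

### A.1 Proof of Theorem 1

We have $|h(j)|=\binom Kj/\binom{j+2}2\le2^K$. If $K=0$, all weights in (2) are nonnegative. If $K\ge1$, they are at least
$$
-U2^K/m\ge-64^K/(n\epsilon)\ge-B/(n\epsilon).
$$
So (1) holds. By symmetry, it suffices to bound the error of $\tilde\psi_1$ for $\sum_kp_k\mu_{1k}$.

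Categories are independent under Poisson sampling. Fix one with $p_k>0$ and drop its index. The counts $N_1$ and $N_0$ are independent Poisson variables with means $x=mp\pi$ and $y=mp(1-\pi)\le x/\epsilon$.

**Bias.** Let $\mathcal L_K^{(a)}(x)=\sum_j\binom{K+a}{K-j}(-x)^j/j!$ denote the Laguerre polynomials. Then
$$
\phi(x):=Eh(N_1)=e^{-x}\mathcal L_K^{(2)}(x)\Big/\binom{K+2}2 .
$$
Comparing coefficients gives $x\mathcal L_K^{(2)}=\mathcal L_K^{(1)}-(K+1)\mathcal L_{K+1}^{(0)}$. For $a,x\ge0$, we also have $|\mathcal L_K^{(a)}(x)|\le\binom{K+a}Ke^{x/2}$ (Abramowitz and Stegun, 1964, 22.14.13). Therefore
$$
|\phi(x)|\le e^{-x/2},\qquad x|\phi(x)|\le\frac4{K+2}.
$$

The expectation of the summand in (2), minus its target $(x+y)\mu_1$, is
$$
\mu_1\big[-y\phi(x)+\{\phi(x)-e^{-x}\}E(N_0-U)_+\big].
$$
Moreover,
$$
E(N_0-U)_+\le\frac{EN_0^2}{4U}\le\frac{x^2+x}{4\epsilon(K+1)}.
$$
Each summand thus has bias $O(1/\{\epsilon(K+1)\})$, and $\tilde\psi_1$ has bias $O(d/\{n\epsilon(K+1)\})$.

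**Variance.** The variable $N_1\hat\mu_1$ is Poisson with variance at most $x$. Since $E(\hat\mu_1-\mu_1)^2\le E(N_1+1)^{-1}\le1/x$,
$$
\operatorname{Var}(N_0\hat\mu_1)=yE\hat\mu_1^2+y^2\operatorname{Var}(\hat\mu_1)\le y+y/\epsilon .
$$
The correction term in (2) is bounded by $U2^K$. Summing over categories gives
$$
\operatorname{Var}(\tilde\psi_1)\lesssim\frac1{n\epsilon}+\frac{d(K+1)^24^K}{(n\epsilon)^2}.
$$
The theorem follows because $(K+1)^44^K\le64^K\le d$ and $K+1\asymp L$. ∎

### A.2 Tools for the Lower Bounds

**The parametric bound.** Give every category $\pi_k=\epsilon$ and $\mu_{0k}=0$. Compare $\mu_{1k}\equiv1/2$ with $\mu_{1k}\equiv1/2+c\{1\wedge(n\epsilon)^{-1/2}\}$, for a small constant $c$. The Kullback–Leibler divergence between the samples is bounded. Le Cam's method therefore gives a risk of order at least
$$
1\wedge(n\epsilon)^{-1} \tag{3}
$$
in each of our models.

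**Types and records.** A *type* is a vector $(\lambda,\pi,\mu_1,\mu_0)$, with intensity $\lambda>0$ and effect $\tau=\mu_1-\mu_0$. It generates a *record*, which is a sequence of $\mathrm{Poi}(\lambda)$ independent pairs $(A,Y)$ with these parameters. For a prior $G$ on types, let $\bar G$ be the marginal law of the record. We use $\succeq$ and $|\cdot-\cdot|$ for records as for samples.

Let $G,G'$ be finitely supported priors with the same law of $\lambda$. Choose $1\le d_0<d$ and $\lambda_*\ge2n$. Construct a random distribution $P$ as follows:

- Give $d_0$ categories independent types from $G$.
- Add one *reservoir* category of type $(\lambda_*,\epsilon,0,0)$.
- Set $p_k=\lambda_k/W$, where $W$ is the total intensity. Unused categories have probability zero, propensity $\epsilon$ and zero outcome means.

Construct $P'$ from $G'$ in the same way, and put
$$
\gamma=E_{G'}[\lambda\tau]-E_G[\lambda\tau],\qquad\bar W=\lambda_*+d_0E\lambda,\qquad\Delta=d_0\gamma/\bar W .
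$$

**Lemma 1.** *Suppose $\gamma>0$. For a model $\mathcal P$ and $\eta\in(0,1/4]$, let*
$$
\alpha=\Pr(P\notin\mathcal P)+\Pr(P'\notin\mathcal P)+e^{-n/4}+\frac{4\sqrt{E\lambda^2}}{\eta\gamma\sqrt{d_0}} .
$$
*Then*
$$
\sup_{\mathcal P}E(F-\psi)^2\ge(1-\alpha-\beta)(1-2\eta)^2\Delta^2/4
$$
*in either of the following cases.*

*(a) $F$ is arbitrary and $\beta=\mathrm{TV}(\bar G^{\otimes d_0},\bar G'^{\otimes d_0})$.*

*(b) $F$ is $B$-monotone, there is a coupling of $Z\sim\bar G$ and $Z'\sim\bar G'$ with $Z\succeq Z'$ and $E|Z-Z'|\le f$, and $\beta=d_0f\min\{1,B/(n\epsilon\eta\Delta)\}$.*

The next lemma is a form of the classical Chebyshev extrapolation formula. We write $\|M\|$ for the total mass of $|M|$.

**Lemma 2.** *For $0<u<v$ and $r\ge1$, there is a finitely supported signed measure $M$ on $[u,v]$ with*
$$
\int dM=1,\qquad\int\frac{dM}x\ge\frac1u,\qquad\|M\|=T_r\Big(\frac{v+u}{v-u}\Big).
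$$
*For all $j\ge1$ and $s\ge1$, the numbers $I_j=\int\mathrm{Poi}(j;x)\,dM$ satisfy*
$$
|I_j|\le s^{-(r+1)}e^{2sv}(2sv)^j/j! . \tag{4}
$$
*For $r=0$ and $u\le v$, the point mass at $u$ has these properties, with $\|M\|=1$.*

**Two laws with the same single observations.** Fix $\epsilon_0\in(0,1/2)$ and put $\kappa=\epsilon_0/(1-\epsilon_0)$. Define laws $H,H'$ for $(\pi,\mu_1,\mu_0)$ by choosing a row of the following table uniformly at random. Here $\beta_\kappa$ is a Bernoulli$(\kappa)$ variable.

| $\pi$ | $(\mu_1,\mu_0)$ under $H$ | $(\mu_1,\mu_0)$ under $H'$ |
|---|---|---|
| $\epsilon_0$ | $(0,0)$ | $(1,\beta_\kappa)$ |
| $1-\epsilon_0$ | $(\beta_\kappa,1)$ | $(0,0)$ |

We call this the *two-arm* pair. The *one-arm* pair is obtained by setting $\mu_0=0$ throughout. In both cases, a single $(A,Y)$ has the same law under $H$ and $H'$. The gap $g=E_{H'}\tau-E_H\tau$ is $1-\kappa$ for two arms and $(1-\kappa)/2$ for one arm.

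Let $H_{\rm top}$ and $H_{\rm bot}$ have the same law of $\pi$ as $H$. Under $H_{\rm top}$, set $(\mu_1,\mu_0)=(1,0)$. Under $H_{\rm bot}$, set $(\mu_1,\mu_0)=(0,1)$ for two arms and $(0,0)$ for one arm.

**The priors.** Given $M=M_+-M_-$, a decoy intensity $x_*$ and a decoy mass $w\ge0$, define priors on $(x,\pi,\mu_1,\mu_0)$ by
$$
\begin{aligned}
G&=\frac\chi x\big(M_+\otimes H+M_-\otimes H'+w\,\delta_{x_*}\otimes H_{\rm top}\big),\\
G'&=\frac\chi x\big(M_+\otimes H'+M_-\otimes H+w\,\delta_{x_*}\otimes H_{\rm bot}\big).
\end{aligned} \tag{5}
$$
Here $\delta_{x_*}$ is a point mass and $\chi$ is the common normalizing constant. The factor $1/x$ is the change of measure used by Wu and Yang (2016) and by ZBHK. Lemma 2 gives $\chi\le u$.

For a sequence $z$ of $j+1$ pairs, let $H(z)$ be its probability under the mixture $H$, given its length. We have $\mathrm{Poi}(j+1;x)/x=\mathrm{Poi}(j;x)/(j+1)$. Hence the non-decoy parts of $\bar G(z)$ and $\bar G'(z)$ differ by
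$$
\frac{\chi}{j+1}\,I_j\,\{H(z)-H'(z)\}. \tag{6}
$$
This vanishes for records of length one. The two parts also agree on the empty record.

### A.3 Proof of Theorems 2 and 3

Fix $\eta\in(0,1/4]$ and $\epsilon\le\epsilon_0$. Assume for now that $d_*\le d\le(n\epsilon)^2$. The integers $K_0$ and $d_*$ will depend only on $\eta$ and $\epsilon_0$. Apply Lemma 2 and (5) with
$$
r=\lceil2L\rceil+K_0,\qquad v=\frac r{8e},\qquad u=\frac{\eta^2v}{r^2},\qquad x_*=\frac r4,\qquad w=e^{-r/2}.
$$
Then $\|M\|=\cosh\{2r\operatorname{artanh}(\eta/r)\}\le\cosh3\eta$. Taking $s=e$ in (4) gives
$$
|I_j|\le w\,\mathrm{Poi}(j;x_*)\qquad(j\ge1). \tag{7}
$$

**Step 1: An ordered coupling.** Fix a treatment sequence $a$ of length $j+1$. Let $H(a)$ be its probability under the common law of $\pi$. On records with this sequence, each decoy has mass
$$
m_a=\frac{\chi w}{j+1}\mathrm{Poi}(j;x_*)H(a).
$$
The two non-decoy parts have equal total mass on these records. Couple their common part identically. By (6) and (7), the mass left on each side is at most $m_a$.

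Pair the remainder from $\bar G$ with bottom decoy records, and the remainder from $\bar G'$ with top decoy records. Pair the unused top and bottom decoy records with each other. Also pair empty records with each other.

Every pair satisfies $Z\succeq Z'$. Unequal pairs with sequence $a$ have mass at most $2m_a$ and differ in at most $j+1$ outcomes. Summing over $a$ and $j$ gives
$$
E|Z-Z'|\le2\chi w\le2uw=:f .
$$

**Step 2: Weak overlap.** We use the two-arm pair only when $\epsilon=\epsilon_0$, and then set $b=0$. For the one-arm pair, set $b=u(\epsilon_0/\epsilon-1)$.

Insert $\mathrm{Poi}(b)$ additional controls with outcome zero into both records, at the same uniformly random positions. This preserves the coupling. A type now has intensity $\lambda=x+b$ and propensity $x\pi/(x+b)\in[\epsilon,1-\epsilon]$, with its outcome means unchanged.

Every $x$ in the support is at least $u$. By Lemma 2,
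$$
\gamma\ge\chi(1+b/u)(g-2w),\qquad E\lambda\le\chi(1+b/u)(\|M\|+w).
$$
Take $K_0$ large enough that $w\le\eta\wedge(g/4)$. Then
$$
\frac\gamma{E\lambda}\ge g_*:=\frac{g-2w}{\cosh3\eta+w}\ge\frac g4 .
$$
We also have $E\lambda\ge u+b=u\epsilon_0/\epsilon$ and $\lambda/E\lambda\le x_*/u=2er^2/\eta^2$.

**Step 3: Applying Lemma 1(b).** Take
$$
\lambda_*=2n,\qquad d_0=(d-1)\wedge\Big\lfloor\frac n{\eta(u+b)}\Big\rfloor,\qquad t=\frac{d_0(u+b)}n\le\frac1\eta .
$$
Then $\Delta\ge g_*t/(2+t)$. If $B\ge d$, we have $\beta\le2dw$. If $B<d$, the identity $d_0u/(n\epsilon)=t/\epsilon_0$ gives
$$
\beta\le\frac{2Bw(2+1/\eta)}{\epsilon_0\eta g_*}.
$$
Since $(B\wedge d)w\le e^{-K_0/2}$, we can fix $K_0$ so that $\beta\le\eta$ in both cases.

Both random distributions always belong to $\mathcal D(\epsilon)$. Since $n\epsilon\ge\sqrt d$, we have $d_0\ge\sqrt d-1$, whereas $r\le2\log(e+d)+K_0+1$. Hence
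$$
\alpha\le e^{-n/4}+\frac{8er^2}{\eta^3g_*\sqrt{d_0}}\le\eta
$$
once $d_*$ is large enough. We conclude that
$$
R_B\ge\frac{(1-2\eta)^3}4\Big(\frac{g_*t}{2+t}\Big)^2 . \tag{8}
$$

**Step 4: Theorem 2.** Use the one-arm pair and $\eta=1/4$. Then $t\asymp1\wedge\{d/(n\epsilon L)\}$, so (8) and (3) give the claim for $d_*\le d\le(n\epsilon)^2$. If $d$ or $n\epsilon$ is bounded by a constant, (3) suffices. In the remaining case $d>(n\epsilon)^2$, restrict to $\lfloor(n\epsilon)^2\rfloor$ categories, where the bound is already of constant order. All distributions used have $\mu_{0k}=0$ and at most two values of $\mu_{1k}$.

**Step 5: Theorem 3.** Use the two-arm pair with $\epsilon_0=\epsilon$. Restricting to at most $\lfloor(n\epsilon)^2\rfloor$ categories preserves the condition $d/(nL)\to\infty$. It follows that $t\to1/\eta$, and (8) yields
$$
\liminf R_B\ge\frac{(1-2\eta)^3}{4(1+2\eta)^2}\Big(\frac{(g-2\eta)_+}{\cosh3\eta+\eta}\Big)^2 .
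$$
As $\eta\to0$, the right side tends to $g^2/4$, which is the claimed limit.

Conversely, $F^\circ$ has variance at most $1/n$. Since $|\mu_{ak}-1/2|\le1/2$, its absolute bias is at most
$$
\frac12\sum_kp_k\Big\{\Big(1-\frac{\pi_k}{1-\epsilon}\Big)+\Big(1-\frac{1-\pi_k}{1-\epsilon}\Big)\Big\}=\frac{1-2\epsilon}{2-2\epsilon}.\qquad∎
$$

### A.4 Proof of Theorem 4

From now on, constants may depend on $\epsilon$. We use three results of ZBHK.

- The plug-in estimator of either arm's mean has absolute bias at most $d/(n\epsilon)$ and variance $O(1/n)$ (their Proposition 3 and Theorem 1).
- The risk of $\hat\tau$ on $\mathcal H_\sigma$ is $O(\sigma^2+d/n^2+1/n)$ (their Theorem 3).
- For $d\lesssim n^2$, every estimator has worst-case risk $\gtrsim d/n^2+1/n$ on $\mathcal H_0$ (their Theorem 4).

**Lower bound.** The third result supplies the first two terms, after restricting to $n^2$ categories if necessary.

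For the last term, let $\sigma>0$ and let $F$ be monotone. Obtain $D^\sigma$ from $D$ by multiplying the outcomes by independent Bernoulli$(\sigma)$ variables. The estimator $E[F(D^\sigma)\mid D]/\sigma$ is monotone. If $\mu_{0k}\equiv0$, then $D^\sigma$ is a sample from a distribution in $\mathcal H_\sigma$ with ATE $\sigma\psi$. Jensen's inequality and Theorem 2 now show that $F$ has worst-case risk $\gtrsim\sigma^2(1\wedge d^2/n^2)$.

**Upper bound.** If $d>n\epsilon/8$, use the second result and $|\hat\tau-\psi|\le2$. Otherwise, let $Q=\sum_{k\notin\mathcal S}\hat p_k$. Then $2-Q$ is the sum of the two arms' plug-in estimators computed with $Y\equiv1$. The first result gives $EQ\le2d/(n\epsilon)\le1/4$ and $\operatorname{Var}Q\lesssim1/n$. Hence
$$
\Pr(Q>1/2)\lesssim1/n,\qquad EQ^2\lesssim d^2/n^2+1/n .
$$

Now write
$$
(1-Q)(\hat\tau-\psi)=\sum_{k\in\mathcal S}\hat p_k(\hat\tau_k-\tau_k)+\sum_k\hat p_k(\tau_k-\psi)-\sum_{k\notin\mathcal S}\hat p_k(\tau_k-\psi).
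$$
Given the covariates and treatments, the first sum is centered, with variance at most $\sum_{k\in\mathcal S}\hat p_k^2(1/N_{1k}+1/N_{0k})$. Its second moment is $O(1/n)$, because
$$
E\Big[\frac{\mathbf 1\{N_{ak}>0\}}{N_{ak}}\,\Big|\,N_k\Big]\le E\Big[\frac2{N_{ak}+1}\,\Big|\,N_k\Big]\le\frac2{\epsilon(N_k+1)} .
$$
The second sum is a centered sample mean of bounded variables. The third is at most $\sigma Q$ in absolute value. Splitting on the event $Q\le1/2$ completes the proof. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Use Poisson sampling, with $\lambda_k=mp_k$ and $\ell_k=mq_k$. Discard categories with $q_k=0$.

An estimator $\hat\theta_1$ of $\theta_1$ yields an estimator $\hat\theta_0$ of $\theta_0$ on replacing $Y$ by $A$. Put $\hat\theta=\hat\theta_1/\{\hat\theta_0\vee\epsilon(1-\epsilon)\}$. Since $|\theta|\le1$ and $\theta_0\ge\epsilon(1-\epsilon)$,
$$
|\hat\theta-\theta|\le\frac{|\hat\theta_1-\theta_1|+|\hat\theta_0-\theta_0|}{\epsilon(1-\epsilon)} . \tag{9}
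$$
It therefore suffices to estimate $\theta_1$. Take
$$
\hat\theta_1=\frac1m\sum_{k:N_k\ge2}\frac{N_kS_k}{1-e^{-\ell_k}},\qquad S_k=\frac{N_{1k}N_{0k}}{N_k(N_k-1)}\hat\tau_k .
$$
The resulting $\hat\theta$ is monotone.

The statistic $S_k$ is the sample covariance of $A$ and $Y$ in category $k$. Given $N_k\ge2$, it has mean $\omega_k\tau_k$ and variance $O(1/N_k)$. Thus $N_kS_k\mathbf 1\{N_k\ge2\}$ has mean $\lambda_k(1-e^{-\lambda_k})\omega_k\tau_k$ and variance $O(\lambda_k)$. Its second moment is also at most $2E[N_k(N_k-1)]=2\lambda_k^2$.

Each summand in $\hat\theta_1$ therefore has variance $O(1+\ell_k)$. Its bias for $\lambda_k\omega_k\tau_k$ is at most
$$
\lambda_k\frac{|e^{-\ell_k}-e^{-\lambda_k}|}{1-e^{-\ell_k}}\lesssim\xi(1\wedge\ell_k).
$$
Summing over $k$ and clipping gives the upper bound.

**Lower bound.** The first two terms follow from (3) and the case $r=0$ of the lower bound in Section A.6. If $n$ or $\xi^2d$ is bounded, the third term is $O(1/n)$. Assume that both are large.

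Let $\kappa=\epsilon/(1-\epsilon)$ and $\ell=(1-\kappa)/4$. Use three types with $\mu_0=0$ and probabilities proportional to the weights below.

| $(\lambda,\pi)$ | Weight | $\mu_1$ under $G$ | $\mu_1$ under $G'$ |
|---|---|---|---|
| $(\ell,\epsilon)$ | $1$ | 0 | 1 |
| $((1+\xi)\ell,\epsilon)$ | $a_2=e^{\xi\ell}/(1+\xi)^2$ | 1 | 0 |
| $(\ell,1-\epsilon)$ | $a_3=\kappa\xi/(1+\xi)$ | 1 | 0 |

Consider a treatment sequence of length $j$ containing a treated unit. The second type contributes $(1+\xi)^{j-2}$ times as much probability to it as the first. For $j\ge2$ this ratio is at least one. For $j=1$, the third type adds $\xi/(1+\xi)$, which brings the ratio to one.

The treated outcomes in a record are either all one or all zero. Given the treatments, the former is therefore at least as likely under $G$ as under $G'$. So an ordered coupling exists. On the other hand, $e^{\xi\ell}-1\le2\xi\ell$ gives
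$$
\gamma=\frac{\ell\{(1-\kappa)\xi-(e^{\xi\ell}-1)\}}{(1+\xi)(1+a_2+a_3)}\gtrsim\xi .
$$

Take $d_0=d-1$, $\lambda_*=2n$, and $q$ proportional to $(\ell,\dots,\ell,2n)$. Every ratio $p_k/q_k$ lies in $[1/(1+\xi),1+\xi]$, so $P,P'\in\mathcal Q(q,\xi)$. All propensities are $\epsilon$ or $1-\epsilon$, so $\theta=\psi$.

Apply Lemma 1(b) with $B=0$ and $\eta=1/4$. Here $\beta=0$, $\alpha\le e^{-n/4}+C/(\xi\sqrt d)\le1/2$, and $\Delta\gtrsim\xi(1\wedge d/n)$. ∎

### A.6 Proof of Theorem 6

Let $\delta=\max_r\delta_r$. Whenever $\zeta^r>0$, put
$$
b_r=(r+1)(d\zeta^{2r})^{-1/(r+2)},\qquad\text{so that}\qquad\delta_r=\zeta^r\,(1\wedge db_r/n).
$$

**Upper bound.** For $\xi=0$, use the upper bound of Theorem 5. Let $\xi>0$. By (9), we need only estimate $\theta_1$ under Poisson sampling.

Fix a category with $\ell=mq_k>0$. Let $\Lambda=(\lambda_{11},\lambda_{10},\lambda_{01},\lambda_{00})$ be the intensities of its four $(A,Y)$ cells, and let $\lambda$ be their sum. Define
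$$
Q_r(t)=\frac{T_r((1-t)/\xi)}{T_r(1/\xi)},\qquad f_r(\Lambda)=(\lambda_{11}\lambda_{00}-\lambda_{10}\lambda_{01})\frac{1-Q_r(\lambda/\ell)}\lambda .
$$
Since $Q_r(0)=1$, the function $f_r$ is a polynomial of degree at most $r+1$, and $f_0=0$. Its first factor equals $\lambda^2\omega_k\tau_k$. Since $T_r(1/\xi)=(\zeta^{-r}+\zeta^r)/2$,
$$
|f_r(\Lambda)-\lambda\omega_k\tau_k|\le\ell\zeta^r . \tag{10}
$$

We use the following standard identity.

**Lemma 3.** *Let $f$ be a polynomial in the means $\Lambda$ of independent Poisson counts. Obtain $\hat f$ by replacing each power of a mean by the corresponding falling factorial of its count. Then $E\hat f=f(\Lambda)$ and, summing over multi-indices,*
$$
\operatorname{Var}\hat f=\sum_{\nu\ne0}\Lambda^\nu\{\partial^\nu f(\Lambda)\}^2/\nu! .
$$

On the complex polydisc of radius $\ell/20$ about $\Lambda$, the variable $y=1-\lambda/\ell$ satisfies $|y|\le0.7$. The roots of $T_r$ are symmetric about zero. Hence $Q_r$ is a product of factors $(y^2-a^2)/(1-a^2)$ with real $|a|\le1/2$, and one factor $y$ if $r$ is odd. Each factor has modulus at most one. Also $|\lambda|\ge0.3\ell$, so $|f_r|\le C\ell$ on the polydisc.

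Cauchy's estimates give $|\partial^\nu f_r(\Lambda)|\le C\ell\,\nu!\,(20/\ell)^{|\nu|}$. There are at most $4^j$ multi-indices of order $j$. For $r\ge1$, Lemma 3 therefore gives
$$
\operatorname{Var}\hat f_r\lesssim\ell^2\sum_{j=1}^{r+1}2^{-j}j!\Big(\frac{4800}\ell\Big)^j\lesssim\ell+\ell^2\Big(\frac{C_1r}\ell\Big)^{r+1},\qquad C_1=9600. \tag{11}
$$
The last step holds because $j!(4800/\ell)^j$ is log-convex in $j$, and so is largest at an endpoint. The constants do not depend on $r$.

For category $k$, let $r_k$ be the least $r\ge0$ such that
$$
\ell_k\zeta^r\le C_1\delta(\ell_k+n/d).
$$
Put $\hat\theta_1=m^{-1}\sum_k\hat f_{r_k}$, with each summand computed in its own category. By (10), its bias is $O(\delta)$.

Suppose $r_k=s+1\ge1$. Minimality implies that
$$
\zeta^s>\delta,\qquad\ell_k>C_1z,\qquad\text{where }z=\frac{\delta n}{d\zeta^s}.
$$
The first inequality forces $\delta_s=\zeta^sdb_s/n$. Since $\delta\ge\delta_s$, it follows that $z\ge b_s$. The last term of (11) is nonincreasing in $\ell$, so it is at most
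$$
C_1^2z^2\Big(\frac{s+1}z\Big)^{s+2}\le C_1^2z^2d\zeta^{2s}=\frac{C_1^2\delta^2n^2}d .
$$
Summing over categories gives $\operatorname{Var}\hat\theta_1\lesssim1/n+\delta^2$.

**Lower bound, Step 1: The relevant orders.** Let $A$ be a large constant, depending on $\epsilon$. The second entry in the minimum defining $\delta_r$ equals
$$
\frac{\sqrt d}n(r+1)(d\zeta^{2r})^{r/(2r+4)} .
$$
Note that $\zeta<1/e$. If $n<A$ or $d<A$, then $\delta^2\lesssim1/n$ and (3) suffices.

Otherwise, let $r_0$ be the largest $r$ with $d\zeta^{2r}\ge A$. For $r>r_0$, the displayed expression is at most
$$
\frac{\sqrt{Ad}}n(r+1)\zeta^{(r-r_0-1)/3}\lesssim\frac{\sqrt d}n(r_0+1).
$$
Since also $\zeta^r\le\zeta^{r_0}$, we get $\delta_r\lesssim\delta_{r_0}$. It remains to prove $V\gtrsim\delta_r^2$ uniformly over $r\le r_0$. These orders satisfy $r\le\log d$.

**Step 2: The priors.** Let $\ell=c_1b_r\le r+1$, where $c_1\le1$ is a small absolute constant. Let $\xi'=\xi(r+1)/(r+2)$. Apply Lemma 2 on $[\ell(1-\xi'),\ell(1+\xi')]$. For $r\ge1$,
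$$
\operatorname{arcosh}(1/\xi')-\operatorname{arcosh}(1/\xi)=\int_{\xi'}^\xi\frac{dt}{t\sqrt{1-t^2}}\le\frac2{r+1}.
$$
Thus $\zeta^{-r}/2\le\|M\|\le e^2\zeta^{-r}$, and this also holds for $r=0$.

Use (5) with the one-arm pair, $\epsilon_0=\epsilon$ and $w=0$. Then $\theta=\psi$, and
$$
\frac\ell{2\|M\|}\le\chi\le\frac{3\ell}{2\|M\|},\qquad\gamma=\chi g\asymp\ell\zeta^r .
$$
Take $d_0=d-1$ and $\lambda_*=4n+3d_0\ell-d_0E\lambda\ge2n$, so that $\bar W=4n+3d_0\ell$. Then
$$
\Delta\asymp\zeta^r(1\wedge d\ell/n)\asymp\delta_r .
$$

Let $q=(\ell,\dots,\ell,4n+2d_0\ell)/\bar W$. Every intensity is within a factor $1\pm\xi'$ of $\bar Wq_k$. Hence the random distribution belongs to $\mathcal Q(q,\xi)$ whenever $|W/\bar W-1|\le\xi/(2r+4)$. Since $\operatorname{Var}W\le d_0\xi^2\ell^2$, this fails with probability at most $(r+2)^2/d_0$. With $\eta=1/4$,
$$
\alpha\le\frac{2(r+2)^2}{d_0}+e^{-n/4}+\frac C{\sqrt{d\zeta^{2r}}}\le\frac14
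$$
if $A$ is large enough.

**Step 3: The distance between records.** Put
$$
J_j=\int\mathrm{Poi}(j;x)\,d|M|\ge\|M\|e^{-3\ell/2}(\ell/2)^j/j! .
$$
For a record $z$ of length $j+1$, we have $\bar G(z)+\bar G'(z)=\chi J_j\{H(z)+H'(z)\}/(j+1)$. Use (6), and then (4) with $v\le3\ell/2$. For every $s\ge1$,
$$
\sum_z\frac{\{\bar G(z)-\bar G'(z)\}^2}{\bar G(z)+\bar G'(z)}\le2\chi\sum_{j\ge1}\frac{I_j^2}{J_j}\le\frac{2\chi}{\|M\|}s^{-2(r+1)}\exp\Big(6s\ell+\frac{3\ell}2+18s^2\ell\Big).
$$
Choose $s^2=(r+1)/\ell$. The right side is then at most
$$
12\ell\zeta^{2r}\Big(\frac{e^{26}\ell}{r+1}\Big)^{r+1}\le\frac{12(r+1)(e^{26}c_1)^{r+2}}d\le\frac1{16d}
$$
for all $r$, provided $c_1$ is small enough.

The sum over $z$ bounds the squared Hellinger distance $\sum_z\{\bar G(z)^{1/2}-\bar G'(z)^{1/2}\}^2$. That quantity is subadditive over products and bounds the squared total variation distance. Therefore $\beta\le1/4$ in Lemma 1(a), and $V\gtrsim\delta_r^2$. Together with (3), this proves the theorem. ∎

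## B Proof of Auxiliary Results

### B.1 Proof of Lemma 1

In case (a), couple the two vectors of records maximally. In case (b), use the given coupling independently across categories. Draw the types on each side from their conditional law given that side's records, and use one reservoir record for both sides.

Give every unit an independent uniform arrival time in $[0,1]$, with equal times for corresponding units on the two sides. Given its types, each side is a Poisson process whose marks are i.i.d. from $P$ or $P'$. Extend both processes beyond time one, and let $D,D'$ be their first $n$ arrivals. These are i.i.d. samples from $P$ and $P'$.

Except with probability $e^{-n/4}$, the reservoir contains at least $n$ units, and both samples then come from the coupled records. In case (a), they are equal outside a further event of probability $\beta$. In case (b), we have $D\succeq D'$, and $|D-D'|$ is bounded by an integer variable with mean at most $d_0f$. Apply Markov's inequality to the event that this variable is nonzero, or to the event that it exceeds $n\epsilon\eta\Delta/B$. In both cases,
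$$
\Pr\{F(D)\ge F(D')-\eta\Delta\}\ge1-e^{-n/4}-\beta .
$$

Next, $\psi(P)=S/W$ with $S=\sum_k\lambda_k\tau_k$. Since $|S|\le W$,
$$
E\Big|\frac SW-\frac{ES}{\bar W}\Big|\le\frac{E|S-ES|+E|W-\bar W|}{\bar W}\le\frac{2\sqrt{d_0E\lambda^2}}{\bar W}.
$$
The same bound holds for $P'$. By Markov's inequality, $\psi(P')-\psi(P)\ge(1-\eta)\Delta$ except with probability at most the last term of $\alpha$.

With probability at least $1-\alpha-\beta$, we thus have $P,P'\in\mathcal P$ and
$$
\{F(D)-\psi(P)\}-\{F(D')-\psi(P')\}\ge(1-2\eta)\Delta .
$$
On this event, the two squared errors sum to at least $(1-2\eta)^2\Delta^2/2$. Each squared error, restricted to the event, has expectation at most the worst-case risk over $\mathcal P$. ∎

### B.2 Proof of Lemma 2

Let $u=x_0<\dots<x_r=v$ be the extremal points of $T_r$, transported affinely to $[u,v]$. Define $M$ on these points so that $\int f\,dM$ is the value at zero of the Lagrange interpolant of $f$. Then $\int dM=1$, and $\int x^i\,dM=0$ for $1\le i\le r$.

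The masses of $M$ alternate in sign, as do the values $\pm1$ of the transported Chebyshev polynomial. Integrating that polynomial gives the formula for $\|M\|$.

The interpolant of $1/x$ is $\{1-\prod_l(1-x/x_l)\}/x$. Its value at zero is $\sum_l1/x_l\ge1/u$.

For $i>r$, the interpolation remainder formula gives
$$
\Big|\int x^i\,dM\Big|\le\binom i{r+1}v^{i-r-1}\prod_lx_l\le(2v)^i .
$$
Hence $|\int x^i\,dM|\le s^{-(r+1)}(2sv)^i$ for all $i\ge1$ and $s\ge1$. Expanding $e^{-x}$ in the definition of $I_j$ proves (4). The same argument applies to the single node $x_0=u$ when $r=0$. ∎

### B.3 Proof of Lemma 3

Let $N_i$ be the counts and $\lambda_i$ their means. The generating function of the falling factorials is $\prod_i(1+s_i)^{N_i}$, whose expectation is $e^{s\cdot\Lambda}$. Moreover,
$$
\operatorname{Cov}\Big(\prod_i(1+s_i)^{N_i},\prod_i(1+t_i)^{N_i}\Big)=e^{(s+t)\cdot\Lambda}\big(e^{\sum_i\lambda_is_it_i}-1\big)=\sum_{\nu\ne0}\frac{\Lambda^\nu}{\nu!}\,\partial_\Lambda^\nu e^{s\cdot\Lambda}\;\partial_\Lambda^\nu e^{t\cdot\Lambda}.
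$$
Comparing coefficients in $s$ and $t$ gives the mean and covariance formulas for monomials. The lemma follows by bilinearity. ∎
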